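# Reconstructing a Generic Collective of Forgetful Learners from One Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that obey the coupled replicator equations of Sato and Crutchfield are told nothing about the game they play. We ask how much of it is nevertheless recorded in what one of them experiences. We prove that, when every agent's memory decays, the choice probabilities along any trajectory of any finite game satisfy no polynomial relations beyond those implied by constant monomials in the odds. It follows that, for almost every game on a strongly connected network and every trajectory other than a fixed point, an exact record of one reward or choice probability over any time interval determines the whole collective. It fixes the number of agents, their numbers of actions, their states, their decay rates, and their reward differences scaled by learning sensitivity. Uniqueness holds up to relabeling, among all forgetful collectives of no larger state-space dimension. For rock-scissors-paper with tie rewards in $(-1,1)$, the only trajectories excluded are the fixed point and those of identical agents in exact synchrony.

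---

Inferring the organization of a system from one of its parts is a problem shared by nonlinear dynamics, control theory, neuroscience, and economics. In a group of learning agents, every member is in this position, since each sees only its own rewards.

Sato and Crutchfield [1], extending Ref. [2], derived equations of motion for such a group. They stressed that the agents know nothing of the game that describes their joint behavior, and they proposed comparing the information stored in one agent with that stored in the collective. Consider, then, an agent that keeps a record of the reward for one of its actions. Does that record determine how many other agents there are, what they are rewarded for, and how fast they forget? Here we show that it does, provided that the record is exact, all agents forget, each affects the record at least indirectly, and the trajectory is free of certain integer resonances.

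Several earlier results bear on this question. Delay coordinates recover a generic attractor from one signal, but only up to a change of coordinates, which erases the division into agents [3, 4]. Identifiability from a single trajectory has been characterized for models that are linear in their parameters, when the full state is observed [5]. Generic neural networks are determined by their responses to all inputs [6, 7]. In games and reinforcement learning, rewards have been inferred from observed equilibria [8] and from the behavior of an observed learner [9]. In our setting there are no inputs, and the number of hidden agents is unknown. Nor is it enough to treat generic initial conditions, since memory loss contracts volume [1] and so attractors have measure zero.

The main step is therefore a theorem about every trajectory of every game. With perfect memory, learning can obey nontrivial algebraic laws: the Hamiltonian of zero-sum rock-scissors-paper keeps $x_1x_2x_3y_1y_2y_3$ constant [1]. We show that with memory decay no law of this kind can hold on even one nonresonant trajectory.

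A *collective* consists of agents $s=1,\dots,S$, where agent $s$ has $N_s\ge2$ actions and choice distribution $\mathbf x^s$. Its reward is an arbitrary function of the joint action. Let $R^s_i$ be its reward for action $i$, averaged over the independent choices of the others. The model of Ref. [1] is

$$
\dot Q^s_i=R^s_i-\alpha_sQ^s_i,\qquad x^s_i=\frac{e^{\beta_sQ^s_i}}{\sum_je^{\beta_sQ^s_j}} . \tag{1}
$$

Unless stated otherwise, all sensitivities $\beta_s$ and all decay rates $\alpha_s$ are positive. They may differ between agents.

Collect the log-odds $u^s_i=\log(x^s_{i+1}/x^s_1)$ into $U\in\mathbb R^d$, where $d=\sum_s(N_s-1)$. Then

$$
\dot U=F-DU,\qquad F^s_i=\beta_s(R^s_{i+1}-R^s_1), \tag{2}
$$

where the diagonal matrix $D$ equals $\alpha_s$ on the coordinates of agent $s$. In terms of the odds $w=e^U$, taken componentwise,

$$
\mathbf x^s=\frac{(1,w^s)}{Z_s},\qquad Z_s=1+\sum_iw^s_i . \tag{3}
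$$

Thus $F$ is polynomial in the probabilities and rational in $w$. We write $F(U)$ or $F(w)$ as convenient. Trajectories are real analytic, so an identity that holds on a time interval holds at all times.

A *resonance* of a trajectory is a vector $m\in\mathbb Z^d$ for which $m\cdot U(t)$ is constant. Equivalently, the monomial $w^m$ is constant. The resonances form a lattice $\Lambda$, and the trajectory lies in the affine space

$$
\mathcal L=U(0)+\Lambda^\perp\subset\mathbb R^d . \tag{4}
$$

The trajectory is *nonresonant* if $\Lambda=0$. Let $P_\alpha$ project onto the coordinates of the agents whose decay rate is $\alpha$.

**Theorem 1.** *For every trajectory of every collective with positive decay rates:*

*(a) a polynomial in the choice probabilities that vanishes along the trajectory vanishes on all of $\mathcal L$;*

*(b) $P_\alpha\Lambda\subset\Lambda$ for each $\alpha$;*

*(c) $\mathcal L$ is invariant under Eq. (2).*

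The proof uses Ax's theorem [10]: if $n\ge1$ analytic germs $\psi_1(t),\dots,\psi_n(t)$ are linearly independent over $\mathbb Q$ modulo constants, then

$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(\psi_1,\dots,\psi_n,e^{\psi_1},\dots,e^{\psi_n})\ge n+1 . \tag{5}
$$

This alone leaves room for many relations among the $2d$ functions $U$ and $w$. To exclude them, we follow a supposed relation out to complex states with very large memories, where forgetting dominates the motion. The use of stabilizers below is modeled on the Bloch–Ochiai theory of entire curves [11], and the rescaling is in the manner of Zalcman [12]. Our solutions need not be entire, so we first need a path that avoids their singularities.

Let $G=(\mathbb C^*)^d$. Regard $(w,U)\in G\times\mathbb C^d$ as independent variables that evolve in complex time by

$$
\dot U=F(w)-DU,\qquad \dot w_k=w_k\dot U_k , \tag{6}
$$

wherever no $Z_s$ vanishes.

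**Lemma.** *Suppose that no nonempty subsum of the terms of any $Z_s$ vanishes at $w^0\in G$. Let $U^n$ be any sequence in $\mathbb C^d$, and put $g_n(t)=(e^{-Dt}-1)U^n$. There are a subsequence, a complex number $\zeta$ with $|\zeta|=1$, and constants $\delta,C>0$ such that the solution of Eq. (6) from $(w^0,U^n)$ exists on the segment $[0,\delta\zeta]$ and satisfies*

$$
U(t)=e^{-Dt}U^n+E_n(t),\qquad w(t)=w^0e^{g_n(t)+E_n(t)},\qquad |E_n(t)|\le C|t| . \tag{7}
$$

*Proof.* The two formulas hold with $E_n(t)=\int_0^te^{-D(t-t')}F(w(t'))\,dt'$. It suffices to find $\zeta$, $\delta$, and $\kappa>0$ such that, for all $s$, all large $n$, and all $t\in[0,\delta\zeta]$,

$$
\big|Z_s(w^0e^{g_n(t)})\big|\ge\kappa\times(\text{largest modulus of its terms}). \tag{8}
$$

Indeed, while $|E_n|$ stays below a small constant independent of $n$, Eq. (8) holds at $w(t)$ with $\kappa/2$ in place of $\kappa$. The complex probabilities (3) are then bounded by $2/\kappa$. Hence $F$ is uniformly bounded and $|E_n|\le C|t|$. After $\delta$ is reduced, this estimate keeps $|E_n|$ below the small constant, and the solution continues along the whole segment.

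For a fixed agent, the sum in Eq. (8) has the form

$$
\sum_jb_je^{c^n_j\tau},\qquad \tau=1-e^{-\alpha_st},
$$

where the $b_j$ are the terms of $Z_s(w^0)$. For each index $i$ and each index set $J\ni i$, consider the vector $(c^n_j-c^n_i)_{j\in J}$. Pass to a subsequence on which each such vector is either always zero or has a direction converging to a unit vector $\hat c^{\,iJ}$. In the first case put $\hat c^{\,iJ}=0$. The entire functions

$$
h_{iJ}(z)=\sum_{j\in J}b_j\exp(\hat c^{\,iJ}_jz)
$$

are nonzero at $z=0$, so they have countably many zeros.

Do this for all agents. Choose $\zeta$ so that no $h_{iJ}$ vanishes on the ray $[0,\infty)\zeta$, and so that $\operatorname{Re}(\zeta\hat c^{\,iJ}_j)\ne0$ whenever $\hat c^{\,iJ}_j\ne0$. Only countably many directions are excluded.

Suppose that Eq. (8) fails for all $\delta$ and $\kappa$. Then, for some agent and some subsequence, there are nonzero $t_n\to0$ on the ray at which the ratio of the sum to its largest term tends to zero. The corresponding $\tau_n$ satisfy $\tau_n/|\tau_n|\to\zeta$. Refine the subsequence so that one index $i$ always maximizes $\operatorname{Re}(c^n_j\tau_n)$, and so that each $(c^n_j-c^n_i)\tau_n$ either converges or tends to infinity. Let $J$ be the set of indices for which it converges.

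For $j\notin J$, the limiting direction has nonzero real part. By the choice of $i$, the real part of $(c^n_j-c^n_i)\tau_n$ therefore tends to $-\infty$. For $j\in J$, the limits are $\rho\zeta\hat c^{\,iJ}_j$ with a common $\rho\ge0$. After division by $e^{c^n_i\tau_n}$, the terms are thus bounded and their sum tends to $h_{iJ}(\rho\zeta)\ne0$. This is a contradiction. ∎

*Proof of Theorem 1.* Let $K=\mathbb C(w(t))$ be the field generated by the odds along the trajectory. Define

$$
\Lambda_1=\{m\in\mathbb Z^d:\ (P_\alpha m)\cdot U(t)\text{ is algebraic over }K\text{ for every }\alpha\}.
$$

Both $\Lambda$ and $\Lambda_1$ are saturated: they contain $m$ whenever they contain a nonzero multiple of $m$. Since $P_\alpha\Lambda_1\subset\Lambda_1$, we can choose a basis $m_1,\dots,m_r$ of $\Lambda_1$ in which each vector involves a single decay rate. Put $\psi_k=m_k\cdot U$.

Let $W\subset G\times\mathbb C^d$ be the Zariski closure of the curve $(w(t),U(t))$, and let $V\subset G\times\mathbb C^r$ be that of $(w(t),\psi(t))$. Both are irreducible by analyticity, and $\dim V=\operatorname{trdeg}K$.

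Solutions of Eq. (6) that start in $W$ stay in $W$. Indeed, if a polynomial vanishes on the trajectory, then so do all its derivatives along Eq. (6). These therefore vanish at every point of $W$ where Eq. (6) is defined.

The group $G$ acts by multiplication on the first factor of $G\times\mathbb C^r$. Let the subtorus $H$ be the identity component of the stabilizer of $V$. We claim that

$$
h^m=1\ \text{ for all }h\in H\quad\Longrightarrow\quad m\in\Lambda_1 . \tag{9}
$$

Suppose instead that, for such an $m$ and some $\alpha$, the function $\chi=(P_\alpha m)\cdot U$ is transcendental over $K$. Then the map $(w,U)\mapsto(w,\psi,\chi)$ from $W$ to $V\times\mathbb C$ is dominant, so its image contains a dense Zariski-open set. We can choose $v=(w^0,\psi^0)\in V$ with three properties:

1. There are points $(w^0,U^n)\in W$ with $\psi(U^n)=\psi^0$ and $|\chi(U^n)|\to\infty$.
2. No nonempty subsum of any $Z_s$ vanishes at $w^0$.
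3. Every subtorus $T\subset G$ with $Tv\subset V$ lies in $H$.

The first holds on a dense open subset of $V$. So does the second, since the subsums are positive on the real trajectory. For the third, each of the countably many subtori $T\not\subset H$ excludes only the proper closed subset $\{v:Tv\subset V\}$. An irreducible complex variety is not a countable union of proper closed subsets, so $v$ exists.

Let the rows of an integer matrix $M$ form a basis for the exponents of the monomials that equal $1$ on $H$. These monomials define the quotient map $\pi:G\to G/H$. Since $G\cong H\times G/H$, the variety $V$ is the preimage of a closed subvariety $\bar V\subset(G/H)\times\mathbb C^r$. Now apply the Lemma to the points in property 1, and consider

$$
Mg_n(t)=\sum_\alpha(e^{-\alpha t}-1)\,MP_\alpha U^n . \tag{10}
$$

The largest coefficient tends to infinity, because $m$ is a combination of the rows of $M$.

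The functions $e^{-\alpha t}-1$ are linearly independent for distinct positive $\alpha$. Their span has a basis $\gamma_k(t)=t^{\nu_k}(1+O(t))$ with distinct orders $\nu_k\ge1$. Write $Mg_n=\sum_ka_{nk}\gamma_k$ and set

$$
\rho_n=\Big(\max_k|a_{nk}|^{1/\nu_k}\Big)^{-1}\longrightarrow0 .
$$

Along a subsequence, $Mg_n(\rho_nz)$ converges to a nonzero vector of polynomials $\Gamma(z)$ with $\Gamma(0)=0$.

Evaluate Eq. (7) at $t=\rho_nz$ with $z\in[0,\zeta]$. There $E_n\to0$. Also $\psi_k(t)\to\psi^0_k$, since $m_k$ involves a single rate $\alpha$ and so $\psi_k(t)=e^{-\alpha t}\psi^0_k+m_k\cdot E_n(t)$. The solutions stay in $W$ and $\bar V$ is closed. Therefore

$$
\big(\pi(w^0)\,e^{\Gamma(z)},\ \psi^0\big)\in\bar V \tag{11}
$$

on the segment, and by analyticity for all $z\in\mathbb C$.

Exponentials of distinct polynomials without constant term are linearly independent. The Zariski closure of the curve $e^{\Gamma(z)}$ is therefore the subtorus

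$$
\bar T=\{g:\ g^k=1\text{ for every integer vector }k\text{ with }k\cdot\Gamma\equiv0\},
$$

which has positive dimension. Then $T=\pi^{-1}(\bar T)$ is a subtorus strictly larger than $H$, and $Tv\subset V$ by Eq. (11). This contradicts property 3 and proves Eq. (9).

Two consequences follow. First, a monomial that is constant on $V$ equals $1$ on $H$, so $\Lambda\subset\Lambda_1$. Second, $H$ contains the torus

$$
H_1=\{h:\ h^m=1\text{ for all }m\in\Lambda_1\},
$$

whose dimension is $d-r$.

Let $r_0$ be the rank of $\Lambda$, so that $\dim V=\operatorname{trdeg}K\le d-r_0$. The functions $\psi_k$ and $w^{m_k}$ are constant on the $H_1$-orbits in $V$. Hence, along the trajectory,

$$
\operatorname{trdeg}\mathbb C(\psi,e^{\psi})\le\dim V-(d-r)\le r-r_0 . \tag{12}
$$

But $r-r_0$ of the $\psi_k(t)$ are linearly independent over $\mathbb Q$ modulo constants. If $r>r_0$, Eq. (12) contradicts Eq. (5). So $r=r_0$, and saturation gives $\Lambda=\Lambda_1$. This proves (b).

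The variety $V$ contains the $H_1$-orbit of the initial point, whose first components include $e^U$ for every $U\in\mathcal L$. Clearing the denominators $Z_s$ gives (a).

Finally, if $m_k$ has rate $\alpha$, then $m_k\cdot F=\alpha\,m_k\cdot U(0)$ along the trajectory. By (a) this holds throughout $\mathcal L$. Thus $m_k\cdot(F-DU)=0$ on $\mathcal L$, which is (c). ∎

We now turn to what can be read from one signal. An *observable* is the mean of any function of the joint action:

$$
\phi=\sum_{j_1,\dots,j_S}\phi_{j_1\cdots j_S}\,x^1_{j_1}\cdots x^S_{j_S}. \tag{13}
$$

Examples are one choice probability, one reward $R^s_i$, each component of $F$, and the total reward of the group. The *record* of $\phi$ is its value along a trajectory as a function of time.

An observable *involves* agent $l$ if it depends nontrivially on $\mathbf x^l$. Agent $l$ *influences* agent $s$ if some $F^s_i$ involves $l$. An agent is *visible* from $\phi$ if $\phi$ involves it, or if a chain of influences leads from it to an agent that $\phi$ involves. Invisible agents have no effect on the record and can be deleted.

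**Theorem 2.** *Consider a collective with positive decay rates, a nonresonant trajectory, and an observable $\phi$ from which every agent is visible. Suppose that another collective with positive decay rates produces the same record on some time interval. Its number of agents, actions, rewards, trajectory, and observable $\phi'$ are arbitrary. Then its dimension satisfies $d'\ge d$. If $d'=d$, then after relabeling agents and actions,*

$$
S'=S,\quad N'_s=N_s,\quad\alpha'_s=\alpha_s,\quad F'=F,\quad\phi'=\phi,\quad U'(t)=U(t). \tag{14}
$$

The equality $F'=F$ says that $\beta_s$ times the difference in reward between any two actions of agent $s$ is determined, against every joint action of the others. This is all that Eq. (2) contains about the rewards. Note that the observer need not know which observable was recorded.

*Proof.* As in realization theory [13], we run the two systems side by side. As in Ref. [7], we recognize hidden components by their poles.

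An observable $f$ that involves exactly the agents in a set $I$ can be written as

$$
f=\frac{f_0(w)}{\prod_{l\in I}Z_l}, \tag{15}
$$

where $f_0$ has degree at most one in each block $w^l$. This fraction is in lowest terms: $Z_l$ is irreducible, and if it divided $f_0$, then $f$ would not involve $l$.

Suppose that $f(U+\xi)\equiv f(U)$ for some real $\xi$. Then $\prod_IZ_l(e^\xi w)$ and $\prod_IZ_l(w)$ are proportional. They are equal, since both have constant term $1$. Thus

$$
f(U+\xi)\equiv f(U)\quad\Longrightarrow\quad\xi^l=0\ \text{ for all }l\in I. \tag{16}
$$

The two collectives together form one collective. Let $\mathcal L^*\subset\mathbb R^d\times\mathbb R^{d'}$ be the space (4) of the joint trajectory, and let $\mathcal T$ be its direction space. By Theorem 1, $\phi=\phi'$ on $\mathcal L^*$, the joint vector field on $\mathcal L^*$ takes values in $\mathcal T$, and $D\oplus D'$ preserves $\mathcal T$. The projection of $\mathcal L^*$ to $\mathbb R^d$ has a rational direction space and contains a nonresonant trajectory. It is therefore all of $\mathbb R^d$.

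Let $\mathcal N=\{\xi:(\xi,0)\in\mathcal T\}$. Comparing the points $(U+\xi,U')$ and $(U,U')$ of $\mathcal L^*$ gives, for all $U\in\mathbb R^d$ and $\xi\in\mathcal N$,

$$
\phi(U+\xi)=\phi(U),\qquad F(U+\xi)-F(U)-D\xi\in\mathcal N . \tag{17}
$$

Call agent $s$ *pinned* if $\xi^s=0$ for all $\xi\in\mathcal N$. By Eq. (16), the agents involved in $\phi$ are pinned. If $s$ is pinned, Eq. (17) gives $F^s(U+\xi)\equiv F^s(U)$, so every agent that influences $s$ is pinned. Visibility now gives $\mathcal N=0$. Hence $\mathcal L^*$ projects injectively into $\mathbb R^{d'}$, and

$$
d\le\dim\mathcal L^*\le d' .
$$

Suppose that $d'=d$. Then $\mathcal L^*$ is the graph of a map $U'=LU+c$, with $L$ rational and invertible. This map conjugates the two flows, and $LD=D'L$. Say that an unprimed agent is *matched* if, on this graph, its distribution equals that of a primed agent up to the order of the actions.

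We claim that, if two observables satisfy $f(U)\equiv f'(LU+c)$, then every agent involved in $f$ is matched. Let $I$ and $I'$ be the sets of agents involved. Choose an integer $n\ge1$ such that $nL$ is integral, and use $e^{U/n}$ as torus coordinates. Both $w$ and $w'$ define finite covering maps from this torus. The common zeros of numerator and denominator in Eq. (15) still have codimension at least two after pulling back, so both fractions remain in lowest terms. By unique factorization of Laurent polynomials,

$$
\prod_{l\in I}Z_l=(\text{constant})\times(\text{monomial})\times\prod_{l\in I'}Z'_l . \tag{18}
$$

Expand both products. On each side there is one distinct monomial for each joint action of the agents concerned. The exponents are the vertices of a product of simplices, with one simplex per agent. Equation (18) identifies the two polytopes by a translation and preserves the ratios of terms.

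Fix a vertex. Its neighbors are the joint actions in which one agent deviates, and two neighbors are adjacent exactly when the same agent deviates in both. The polytope therefore groups the neighbors by agent. The ratios of their terms to the term at the fixed vertex are that agent's odds. This proves the claim.

Applied to $\phi$, the claim matches all agents involved in $\phi$. If agent $s$ is matched, relabel its partner so that their log-odds agree. Then $LD=D'L$ shows that their decay rates agree, and the conjugacy gives $F^s(U)=F'^s(LU+c)$. Applying the claim to these components matches every agent that influences $s$. By visibility, all agents are matched. Distinct agents have distinct partners, because their log-odds are independent coordinates. Since $d'=d$, no primed agent is left over, and Eq. (14) follows. ∎

Some condition on the trajectory is needed, since a fixed point yields only one number. For typical rewards, fixed points are the only obstruction.

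**Theorem 3.** *Fix $S\ge2$, the numbers of actions, positive $\alpha_s$ and $\beta_s$, and a strongly connected directed graph without loops. Let each agent's reward be given by a table indexed by its own action and those of its in-neighbors. For Lebesgue-almost every choice of tables, every trajectory other than a fixed point is nonresonant, and Theorem 2 applies to it with every nonconstant observable.*

*Proof.* Outside finitely many proper linear subspaces of tables, every edge is an influence. All agents are then visible from any nonconstant observable.

Resonance lattices of rank $d$ belong to fixed points, and there are countably many lattices. So it suffices to fix a saturated lattice $\Lambda$ with basis $m_1,\dots,m_r$, where $0<r<d$, and to show that it occurs only for a null set of tables.

Call agent $l$ *moving* if some vector of $\Lambda^\perp$ has a nonzero $l$-block. At least one agent moves. We can find $m\in\Lambda$ and an agent $s$ such that $m^s\ne0$ and $s$ has a moving in-neighbor $l$. If all agents move, any nonzero $m\in\Lambda$ will do. Otherwise, strong connectivity gives an edge from a moving agent to a nonmoving one, and the coordinate vectors of the latter lie in $\Lambda$. Fix $\xi\in\Lambda^\perp$ with $\xi^l\ne0$.

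If a trajectory has lattice $\Lambda$, then its space $\mathcal L$ meets the real span of $\Lambda$ at a point $U$. Theorem 1(c) gives

$$
m_k\cdot\big(F(U)-DU\big)=0\quad(1\le k\le r),\qquad m\cdot\big(F(U+\xi)-F(U)-D\xi\big)=0 . \tag{19}
$$

For each $U$, these are $r+1$ affine equations in the tables, and their linear parts are independent. To see this, add rewards that depend only on an agent's own action. This shifts $F$ by an arbitrary constant vector, which changes the first $r$ expressions freely and leaves the last unchanged. The last can be changed by adding $x^l_j$ to $F^s_i$, where $m^s_i\ne0$ and $x^l_j(U+\xi)\ne x^l_j(U)$.

Since $U$ ranges over $r$ dimensions, the pairs (tables, $U$) that solve Eq. (19) form a manifold of dimension one less than that of the space of tables. Its projection to that space has measure zero. ∎

Symmetric games could lie in this null set, so we treat the main example of Ref. [1] directly. Two agents $X$ and $Y$ play rock-scissors-paper, with

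$$
R^X_i=\epsilon_Xy_i+y_{i+1}-y_{i-1},\qquad R^Y_i=\epsilon_Yx_i+x_{i+1}-x_{i-1}, \tag{20}
$$

where indices are taken modulo $3$.

**Theorem 4.** *Let $|\epsilon_X|,|\epsilon_Y|<1$, and let the decay rates and sensitivities be positive. A trajectory is resonant only if it is the central fixed point, or if the two agents have identical parameters and $\mathbf x(t)\equiv\mathbf y(t)$.*

*Proof.* Put $\omega=e^{2\pi i/3}$. Use the coordinates $p=\sum_j\omega^{-j}\log x_j$ and $q=\sum_j\omega^{-j}\log y_j$, which are real-linear in $U$. Then

$$
\dot p=a\,\sigma(q)-\alpha_Xp,\qquad\dot q=b\,\sigma(p)-\alpha_Yq, \tag{21}
$$

where $a=\beta_X(\epsilon_X+i\sqrt3)$, $b=\beta_Y(\epsilon_Y+i\sqrt3)$, and

$$
\sigma(p)=\sum_j\omega^{-j}x_j=\frac p3+\frac{\bar p^{\,2}}{18}+O(|p|^3). \tag{22}
$$

The arguments of $a$ and $b$ lie strictly between $60^\circ$ and $120^\circ$.

The origin is the only fixed point. Indeed, the $x_j$ are ordered in the same way as their logarithms. So $\sigma$ vanishes only at $0$ and preserves each of the six sectors $60^\circ k\le\arg p<60^\circ(k+1)$. Multiplication by $a$ or $b$ advances the sector by one or two. At a nonzero fixed point, a total advance of two, three, or four sectors would have to return $p$ to its own sector, which is impossible.

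By Theorem 1(b,c), the bounded map $D^{-1}F$ sends $\mathcal L$ into itself. Brouwer's theorem then places a fixed point in $\mathcal L$. Thus $\mathcal L$ is a linear subspace, preserved by $D$ and by $F$. The linear and quadratic terms of $F$ show that it is preserved by both

$$
B(p,q)=(aq,bp)\qquad\text{and}\qquad(p,q)\mapsto(\bar p^{\,2},\bar q^{\,2}), \tag{23}
$$

where for the second map we use that $B$ is invertible. Now $B^2$ is multiplication by $ab\notin[0,\infty)$, so $B$ has no real eigenvalue and $\dim\mathcal L$ is even. Dimension $0$ is the fixed point, and dimension $4$ is nonresonance. It remains to treat dimension $2$.

Suppose that $\mathcal L$ projects onto one agent's plane, say $q=\mu p+\nu\bar p$. Invariance under the second map in Eq. (23) gives

$$
\mu\nu=0,\qquad\bar\mu^2=\mu,\qquad\bar\nu^2=\nu .
$$

If $\nu\ne0$, invariance under $B$ gives $b=|\nu|^2\bar a$, which contradicts $\operatorname{Im}a,\operatorname{Im}b>0$. So $\nu=0$ and $b=\mu^2a$, with $\mu^3=1$. The arguments of $a$ and $b$ differ by less than $60^\circ$, and hence $\mu=1$. Thus $a=b$ and $p=q$, and invariance under $D$ gives $\alpha_X=\alpha_Y$.

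Otherwise $\mathcal L$ is a product of two real lines. Each is preserved by $p\mapsto\bar p^{\,2}$, so its direction is a multiple of $60^\circ$. But multiplication by $a$ must carry one line to the other, which is impossible. ∎

Theorems 2 and 4 cover the limit cycle and the chaotic attractors reported in Ref. [1], at $\epsilon_X=0.5$ with $\epsilon_Y=0.025$ and $-0.365$. On any of their nonstationary orbits, a short exact record of the probability of a tie determines the smallest forgetful collective that could have produced it. That collective has two agents with three actions each, and it has the true decay rates and scaled reward differences. For this purpose a limit cycle is as informative as chaos.

Positive decay rates cannot be dropped from Theorems 1 and 2. Take two agents with two actions each and perfect memory, with rewards chosen so that

$$
\frac{d}{dt}\log\frac{x_2}{x_1}=y_1,\qquad\frac{d}{dt}\log\frac{y_2}{y_1}=-x_1 . \tag{24}
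$$

The ratio $y_1/x_1$ strictly increases, so every trajectory is nonresonant. Yet $\frac{d}{dt}\log(x_2y_2)=x_1y_1-y_1x_1=0$. The observable $x_2y_2$ involves both agents, but its record cannot be told apart from that of a single agent at rest.

Two extensions are immediate. First, the proof of Theorem 1 uses only that $F$ is polynomial in the probabilities. That theorem therefore holds in nonlinear environments with polynomial rewards, including rewards that depend on an agent's own distribution.

Second, Theorem 2 needs only finitely many exact numbers. Each time derivative of a record is a polynomial in the parameters, the log-odds, and the probabilities. By Hilbert's basis theorem, the differences between the derivatives of two records generate a finitely generated ideal. There are finitely many choices of agent and action numbers with dimension at most $d$. So there is a number $k(d)$ such that agreement of the derivatives of orders $0,\dots,k(d)$ at one instant forces the records to agree.

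Our results concern uniqueness and give no estimate of sensitivity to noise. How the accuracy of reconstruction falls along a chain of influences remains open, as does the case in which only some of the agents forget.

We showed that positive memory decay removes all polynomial relations among choice probabilities, apart from those due to integer resonances. Resonances occur only at fixed points for almost every game on a strongly connected network. In rock-scissors-paper with tie rewards in $(-1,1)$, they occur only at the fixed point or under exact synchrony. On the remaining trajectories of these games, the exact history of one agent's rewards determines the smallest collective that could have generated it, although the learning rule makes no use of this information.

**References**

[1] Y. Sato and J. P. Crutchfield, "Coupled replicator equations for the dynamics of learning in multiagent systems," Phys. Rev. E **67**, 015206(R) (2003); arXiv:nlin/0204057.

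[2] Y. Sato, E. Akiyama, and J. D. Farmer, Proc. Natl. Acad. Sci. USA **99**, 4748 (2002).

[3] N. H. Packard, J. P. Crutchfield, J. D. Farmer, and R. S. Shaw, Phys. Rev. Lett. **45**, 712 (1980).

[4] F. Takens, in *Dynamical Systems and Turbulence*, Lecture Notes in Mathematics **898** (Springer, 1981), p. 366.

[5] S. Stanhope, J. E. Rubin, and D. Swigon, SIAM J. Appl. Dyn. Syst. **13**, 1792 (2014).

[6] F. Albertini and E. D. Sontag, Neural Networks **6**, 975 (1993).

[7] C. Fefferman, Rev. Mat. Iberoamericana **10**, 507 (1994).

[8] H. Virk, S. Amaglobeli, and Z. Syed, arXiv:2511.05640 (2025).

[9] K. Abdel Sadek, M. Bedaywi, R. Gould, and S. Russell, arXiv:2605.09217 (2026).

[10] J. Ax, "On Schanuel's conjectures," Ann. of Math. **93**, 252 (1971).

[11] J. Noguchi and J. Winkelmann, *Nevanlinna Theory in Several Complex Variables and Diophantine Approximation* (Springer, 2014).

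[12] L. Zalcman, Amer. Math. Monthly **82**, 813 (1975).

[13] H. J. Sussmann, Math. Systems Theory **10**, 263 (1977).
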